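\documentclass[hidelinks]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\innerp}[2]{\langle #1, #2\rangle}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\longthmtitle}[1]{\mbox{}\textup{\textbf{(#1):}}}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Cimeti\`ere, Chiri and Gharesifard on the localmax attention dynamics: small balls around the vertices of the limiting polytope are quiescent, and the tokens they contain converge geometrically. The proof uses one convexity inequality at a vertex, together with the fact that every neighborhood contains all tokens within distance $\delta$ of one of its members, where $\delta$ is the alignment sensitivity parameter. It applies to every vertex, to every key-query matrix, and to every radius smaller than $\delta$, a range that we show is optimal. We also obtain short proofs of the results of the same authors on the maximal alignment set, on vanishing alignment sensitivity, and on absolute probability sequences.
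\end{abstract}

\title[Quiescent sets of the localmax dynamics]{A short proof of quiescence near vertices for the localmax attention dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

The attention layers of a Transformer~\cite{Vaswani} can be viewed as a system of interacting particles, called tokens, in which depth plays the role of time~\cite{Lu,Sander}. For softmax attention with identity value matrix and positive definite key-query matrix, Geshkovski, Letrouit, Polyanskiy and Rigollet~\cite{GLPR} proved that the convex hull of the rescaled tokens shrinks to a polytope, and that each token converges to the origin or to a boundary point of that polytope. Alcalde, Fantuzzi and Zuazua~\cite{AFZ} established clustering for the discrete-time hardmax model, in which a token attends only to the tokens best aligned with it. The hardmax update is interpreted in~\cite{AGR} as a Frank--Wolfe step.

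Cimeti\`ere, Chiri and Gharesifard~\cite{CCG} introduced the \emph{localmax dynamics}, in which a token also attends to the tokens whose alignment falls short of the best one by at most $\delta$. The convex hull still shrinks to a polytope $K$, but the limit points are no longer those of the hardmax model. Their central result, \cite[Theorem~4.1]{CCG}, describes the dynamics near a vertex $v\neq0$ of $K$. It states that, for $0<\eps\le\delta/(2+2\alpha)$, where $\alpha$ is the step parameter, the set of tokens in the ball $B(v,\eps)$ is eventually constant, and these tokens converge to $v$ geometrically. Their proof, the only one we know of, first shows that each vertex is maximally aligned with itself, and then studies the cap of $K$ cut off in the direction of $v$. Besides this alignment result, it requires five lemmas and a sublemma.

Related phenomena are known for the Hegselmann--Krause model of opinion dynamics~\cite{HK}. For scalar opinions and heterogeneous confidence bounds, Su and Yu~\cite[Theorem~3.1]{SY} proved that isolated clusters form at the two ends of the limiting interval. The remaining agents need not converge~\cite{ET}. In higher dimensions, Lanchier and Li~\cite[Lemma~4]{LL} studied equilibria using the fact that an extreme point cannot be a nontrivial average.

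\subsection*{Statement of contributions}
We deduce~\cite[Theorem~4.1]{CCG} from the convergence of the convex hull and a single estimate, Lemma~\ref{lem:vertex}. The idea is to read the update backward in time. If a token is very close to a vertex at time $t+1$, then that token and all its neighbors were close to the vertex at time $t$. A neighborhood contains every token within distance $\delta$ of its best aligned member, and so this identifies the neighborhood exactly. The direction in which a token looks never enters the argument. For this reason no alignment result is needed, the origin is not a special case, the key-query matrix is arbitrary, and all radii $\eps<\delta$ are allowed (Theorem~\ref{thm:main}). The complete proof consists of Lemma~\ref{lem:basic}, Theorem~\ref{thm:hull}, Lemma~\ref{lem:vertex} and Section~\ref{sec:micro}.

We also reprove the other theorems established in~\cite{CCG}, namely Theorems~3.1, 3.2, 5.1 and~6.3 there; all numbering refers to the version of September 2025. Two examples show that our range of radii is optimal, and that~\cite[Corollary~4.1]{CCG}, on the absence of finite-time convergence, needs an additional hypothesis.

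No result of the papers above is used in our proofs, but several ideas are. The plan of emptying an annulus around an extreme point, excluding entries and counting exits appears in both~\cite{SY} and~\cite{CCG}, and the final center-of-mass computation is that of~\cite{CCG}. Lemma~\ref{lem:vertex} is a quantitative form of the extreme point principle used in~\cite{LL}. It rests on the familiar fact that a unique minimum of a linear function on a polytope is sharp~\cite{Polyak}.

\section{The dynamics and problem statement}

Fix $\alpha>0$, $\delta>0$ and a matrix $A\in\real^{d\times d}$, and let $h=\alpha/(1+\alpha)$ and $[n]=\{1,\dots,n\}$. Starting from arbitrary tokens $x_1(0),\dots,x_n(0)\in\real^d$, the localmax dynamics is
\begin{equation}\label{eq:dyn}
x_i(t+1)=(1-h)\,x_i(t)+\frac{h}{|C_i(t)|}\sum_{j\in C_i(t)}x_j(t),\qquad t\in\mathbb{N},
\end{equation}
where the neighborhood of token $i$ is
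\begin{equation}\label{eq:neigh}
C_i(t)=\Big\{j\in[n]\;\Big|\;\max_{k\in[n]}\innerp{Ax_i(t)}{x_k(t)-x_j(t)}\le\delta\|Ax_i(t)\|\Big\}.
\end{equation}
Our aim is to determine the neighborhoods of the tokens that lie near a vertex of the limiting hull. We need two properties of the model.

\begin{lemma}\longthmtitle{Weights and neighborhoods}\label{lem:basic}
Let $\beta=\min\{1-h,h/n\}$. For all $i\in[n]$ and $t\ge0$:
\begin{enumerate}
\item[(a)] $x_i(t+1)=\sum_jP_{ij}(t)x_j(t)$ for a row-stochastic matrix $P(t)$, with $P_{ij}(t)\ge\beta$ if $j\in C_i(t)\cup\{i\}$ and $P_{ij}(t)=0$ otherwise;
\item[(b)] there is $k\in C_i(t)$ such that $\|x_j(t)-x_k(t)\|\le\delta$ implies $j\in C_i(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $P_{ij}(t)$ be the total coefficient of $x_j(t)$ in~\eqref{eq:dyn}. For (b), let $k$ maximize $\innerp{Ax_i(t)}{x_k(t)}$ and apply the Cauchy--Schwarz inequality in~\eqref{eq:neigh}.
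\end{proof}

\begin{remark}
In~\cite{CCG}, the matrix $A$ is symmetric positive definite and the proofs are written for $A=\Id$. We assume that $A$ is symmetric positive definite only when discussing the maximal alignment set. In that case we write $\|x\|_A^2=\innerp{Ax}{x}$.
\end{remark}

\section{Macro-level properties: the limiting polytope}\label{sec:macro}

The results of this section remain valid, with the same proofs, when $\delta$ is replaced by any sequence $\delta(t)\ge0$. Let $K(t)=\Conv(x_1(t),\dots,x_n(t))$.

\begin{theorem}\longthmtitle{Limit of the convex hull}\label{thm:hull}
There is a nonempty convex polytope $K$, contained in every $K(t)$, such that
\[
\eta(t):=\max_{x\in K(t)}\dist(x,K)
\]
is nonincreasing and tends to $0$. In particular, $K=\bigcap_tK(t)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}(a), $K(t+1)\subset K(t)$. The tokens are thus bounded, and there are times $t_m\to\infty$ along which each $x_i(t_m)$ has a limit $y_i$. Let $K=\Conv(y_1,\dots,y_n)$. The sets $K(t)$ are closed, convex and nested, so they contain $K$ and $\eta$ is nonincreasing. Finally, $\eta(t_m)\le\max_i\|x_i(t_m)-y_i\|\to0$.
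\end{proof}

Let $V$ be the set of vertices of $K$. The next lemma says that some token is always near a given vertex, and that a token can land near that vertex only if every token in its average was already near it.

\begin{lemma}\longthmtitle{Averages near a vertex}\label{lem:vertex}
Let $v\in V$ and $e_i(t)=\|x_i(t)-v\|$. There is a constant $M\ge1$ such that, for all $t\ge0$,
\begin{align}
\min_{i\in[n]}e_i(t)&\le M\eta(t),\label{eq:near}\\
e_j(t)&\le M\big(e_i(t+1)+\eta(t)\big)\quad\text{for all } i\in[n],\ j\in C_i(t)\cup\{i\}.\label{eq:back}
\end{align}
\end{lemma}

\begin{proof}
Since $v$ is a vertex, there is $u\in\real^d$ with $\innerp{u}{w-v}>0$ for all $w\in V\setminus\{v\}$. After multiplying $u$ by a large constant, the convex function
\[
f(x)=\|x-v\|-\innerp{u}{x-v}
\]
is nonpositive on the finite set $V$, and hence on $K$. It is Lipschitz with constant $L=1+\|u\|$, so $f(x_j(t))\le L\eta(t)$ for every $j$. Averaging these inequalities gives, for every convex combination $z=\sum_jp_jx_j(t)$,
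\[
\sum_jp_je_j(t)\le\innerp{u}{z-v}+L\eta(t)\le L\big(\|z-v\|+\eta(t)\big).
\]
Let $M=L/\beta$. The choice $z=v$, allowed because $v\in K(t)$, gives~\eqref{eq:near}. The choice $p_j=P_{ij}(t)$, for which $z=x_i(t+1)$, gives~\eqref{eq:back}.
\end{proof}

The rest of this section is not needed for Theorem~\ref{thm:main}.

\begin{definition}\longthmtitle{Maximal alignment set}
For $A$ symmetric positive definite, let
\[
S=\{w\in K\mid\innerp{Aw}{y-w}\le0\text{ for all }y\in K\}.
\]
\end{definition}

For $A=\Id$, this is the set $\{w\in K\mid\|w\|^2=\max_{v\in V}\innerp{w}{v}\}$ of~\cite{CCG}. The set and its description by projections go back to~\cite{GLPR,AFZ}. Below, $K$ counts as one of its own faces, and $\partial K$ is the boundary of $K$ in its linear span.

\begin{theorem}\longthmtitle{Structure of the maximal alignment set}\label{thm:S}
Let $A$ be symmetric positive definite. Then $S$ is finite and $V\subset S\subset\partial K\cup\{0\}$. Each point of $S\setminus V$ is the projection of the origin, in the norm $\|\cdot\|_A$, onto a face of $K$ of positive dimension.
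\end{theorem}

\begin{proof}
Let $w\in S$. The set $F=\{y\in K\mid\innerp{Aw}{y-w}=0\}$ is a face of $K$ containing $w$, and $\|y\|_A^2=\|w\|_A^2+\|y-w\|_A^2$ on $F$. Thus $w$ is the projection of the origin onto $F$. There are finitely many faces, so $S$ is finite, and $\dim F\ge1$ if $w\notin V$. If $w\ne0$, the definition of $S$ gives $(1+s)w\notin K$ for all $s>0$, so $w\in\partial K$.

Now let $v\in V$. For each $t$, choose $i=i(t)$ minimizing $e_i(t+1)$, and then $k=k(t)$ maximizing $\innerp{Ax_i(t)}{x_k(t)}$. Since $k\in C_i(t)$, Lemma~\ref{lem:vertex} shows that both $x_{i(t)}(t)$ and $x_{k(t)}(t)$ tend to $v$. Every $y\in K\subset K(t)$ satisfies $\innerp{Ax_{i(t)}(t)}{y-x_{k(t)}(t)}\le0$. Letting $t\to\infty$ gives $v\in S$.
\end{proof}

\section{Micro-level properties: quiescent sets}\label{sec:micro}

We recall~\cite[Definition~4.1]{CCG}, and write $B(v,\eps)$ for the closed Euclidean ball.

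\begin{definition}\longthmtitle{Quiescent sets}
A set $W\subset\real^d$ is \emph{quiescent}, with \emph{settling time} $T$, if the set of indices $\{i\in[n]\mid x_i(t)\in W\}$ is the same for all $t\ge T$.
\end{definition}

The following is the main theorem. It contains~\cite[Theorem~4.1]{CCG}, because $\delta/(2+2\alpha)<\delta$.

\begin{theorem}\longthmtitle{Quiescence and geometric convergence at the vertices}\label{thm:main}
Let $A$ be any matrix, let $v\in V$, and let $0<\eps<\delta$. Then $B(v,\eps)$ is quiescent for~\eqref{eq:dyn}. It has a settling time $T$ such that $I=\{i\mid x_i(T)\in B(v,\eps)\}$ is nonempty and, for all $i\in I$ and $t\ge T$,
\begin{equation}\label{eq:rate}
C_i(t)=I\qquad\text{and}\qquad x_i(t)-v=(1+\alpha)^{-(t-T)}\big(x_i(T)-v\big).
\end{equation}
\end{theorem}

\begin{proof}
Take $e_i(t)$ and $M$ from Lemma~\ref{lem:vertex}, and set
\[
I(t)=\{i\in[n]\mid e_i(t)\le\eps\},\qquad\rho=\frac{\min\{\eps,\delta-\eps\}}{2M}.
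\]
Throughout the proof, $t$ is large enough that $2M^2\eta(t)\le\rho$.

\smallskip
\textbf{A token that lands very close to $v$ has neighborhood $I(t)$:} We claim that
\begin{equation}\label{eq:claim}
e_i(t+1)\le\rho\quad\Longrightarrow\quad i\in I(t)\ \text{ and }\ C_i(t)=I(t).
\end{equation}
Indeed, by~\eqref{eq:back}, every $j\in C_i(t)\cup\{i\}$ satisfies $e_j(t)\le2M\rho=\min\{\eps,\delta-\eps\}$. Hence $C_i(t)\cup\{i\}\subset I(t)$. Conversely, take $k\in C_i(t)$ from Lemma~\ref{lem:basic}(b). Every $j\in I(t)$ satisfies $\|x_j(t)-x_k(t)\|\le\eps+(\delta-\eps)=\delta$, and so belongs to $C_i(t)$.

\smallskip
\textbf{Every token in the ball is very close to $v$:} By~\eqref{eq:near}, some $i$ satisfies $e_i(t+1)\le M\eta(t+1)\le M\eta(t)\le\rho$. For this $i$, \eqref{eq:claim} gives $I(t)=C_i(t)\neq\emptyset$, and then~\eqref{eq:back} gives
\begin{equation}\label{eq:tight}
e_j(t)\le2M^2\eta(t)\le\rho\qquad\text{for all }j\in I(t).
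\end{equation}

\smallskip
\textbf{The set $I(t)$ settles:} By~\eqref{eq:tight} at time $t+1$, the implication~\eqref{eq:claim} applies to every $i\in I(t+1)$. Thus $I(t+1)\subset I(t)$, and $C_i(t)=I(t)$ for all $i\in I(t+1)$. A decreasing sequence of finite sets is eventually constant. Hence there are $T$ and $I$ such that $I(t)=I$ and $C_i(t)=I$ for all $t\ge T$ and $i\in I$. For these $t$ and $i$, the update reads
\[
x_i(t+1)=(1-h)\,x_i(t)+h\,m(t),\qquad m(t)=\frac1{|I|}\sum_{j\in I}x_j(t).
\]
Averaging over $i\in I$ shows that $m(t)$ is constant. It tends to $v$ by~\eqref{eq:tight}, so $m(t)=v$. Since $1-h=(1+\alpha)^{-1}$, this proves~\eqref{eq:rate}.
\end{proof}

\begin{remark}
The theorem also holds for open balls: increase $T$ by one and use~\eqref{eq:rate}. Note also that the rule~\eqref{eq:neigh} entered only through Lemma~\ref{lem:basic}(b). The matrix $A$ may therefore depend on $t$ and on $i$. One may also use in~\eqref{eq:dyn} the Hegselmann--Krause neighborhoods $\{j\mid\|x_j(t)-x_i(t)\|\le r_i\}$ with radii $r_i\ge\delta$, for which (b) holds with $k=i$.
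\end{remark}

\section{The regime of vanishing alignment sensitivity}

In this section, $A$ is symmetric positive definite, and $\delta$ is replaced in~\eqref{eq:neigh} by a sequence $\delta(t)\ge0$ tending to $0$. The following is~\cite[Theorem~5.1]{CCG}. The case $\delta(t)\equiv0$ is the hardmax model of~\cite{AFZ}.

\begin{theorem}\longthmtitle{Convergence to the maximal alignment set}\label{thm:vanishing}
Every token converges to a point of $S$.
\end{theorem}

As in~\cite{GLPR,AFZ,CCG}, we follow the norm of a token. In place of estimates near the faces of $K$, we use a standard device from stochastic approximation: an approximate Lyapunov function cannot keep crossing a noncritical level in the wrong direction; see, for instance,~\cite{BHS}. The last step is a classical observation of Ostrowski~\cite{Ostrowski}. Fix $i\in[n]$ and write
\[
z(t)=x_i(t),\qquad\Delta(t)=z(t+1)-z(t),\qquad a(t)=\|z(t)\|_A^2.
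\]

\begin{lemma}\label{lem:ascent}
Suppose that $\limsup\,(a(t+1)-a(t))\le0$ along an infinite set of times. Then, along this set, $\Delta(t)\to0$ and every accumulation point of $z(t)$ lies in $S$.
\end{lemma}

\begin{proof}
Let $g(t)=\max_{y\in K(t)}\innerp{Az(t)}{y-z(t)}$, which is nonnegative since $z(t)\in K(t)$. Each $j\in C_i(t)$ satisfies $\innerp{Az(t)}{x_j(t)-z(t)}\ge g(t)-\delta(t)\|Az(t)\|$. Therefore
\begin{align*}
a(t+1)-a(t)&=\|\Delta(t)\|_A^2+2\innerp{Az(t)}{\Delta(t)}\\
&\ge\|\Delta(t)\|_A^2+2h\,g(t)-2h\,\delta(t)\|Az(t)\|.
\end{align*}
The last term tends to $0$, so $\Delta(t)\to0$ and $g(t)\to0$ along the given times. Let $w$ be an accumulation point of $z(t)$ along these times. Then $w\in K$ by Theorem~\ref{thm:hull}. For $y\in K$, passing to the limit in $\innerp{Az(t)}{y-z(t)}\le g(t)$ gives $\innerp{Aw}{y-w}\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vanishing}]
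Suppose that the bounded sequence $a(t)$ does not converge. Since $S$ is finite, there is a number $c\notin\{\|w\|_A^2\mid w\in S\}$ with $\liminf a(t)<c<\limsup a(t)$. Then $a(t)\ge c>a(t+1)$ for infinitely many $t$. By Lemma~\ref{lem:ascent}, along a subsequence of these times, $z(t)$ and $z(t+1)$ tend to the same point $w\in S$. This forces $\|w\|_A^2=c$, a contradiction.

Hence $a(t)$ converges, and Lemma~\ref{lem:ascent} applies to the set of all times. It gives $\dist(z(t),S)\to0$ and $\Delta(t)\to0$. Since $S$ is finite, the point of $S$ nearest to $z(t)$ is then eventually constant, and $z(t)$ converges to it.
\end{proof}

\section{Absolute probability sequences}

We return to a constant $\delta>0$ and an arbitrary matrix $A$. An \emph{absolute probability sequence} is a sequence of stochastic vectors with $\pi^\top(t)=\pi^\top(t+1)P(t)$ for all $t\ge0$. As in~\cite{CCG}, let $S_2$ be the set of indices $i$ for which the diameter of $\{x_j(t)\mid j\in C_i(t)\}$ does not tend to $0$. The next result is~\cite[Theorem~6.3]{CCG}, where it is proved with a Lyapunov function. It follows directly from Theorem~\ref{thm:main}.

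\begin{theorem}\longthmtitle{Support of absolute probability sequences}\label{thm:adjoint}
There is a time $T$ such that every absolute probability sequence satisfies $\pi_i(t)=0$ for all $i\in S_2$ and $t\ge T$.
\end{theorem}

\begin{proof}
For $v\in V$, let $I_v$ be the set given by Theorem~\ref{thm:main} with $\eps=\delta/2$, and let $J=\bigcup_vI_v$. By~\eqref{eq:rate}, $J\cap S_2=\emptyset$. Choose $T$ larger than the corresponding settling times, and such that $\eta(t)+\|x_j(t)-v\|\le\delta$ for all $v\in V$, $j\in I_v$ and $t\ge T$.

Let $t\ge T$ and $i\in[n]$, and put $b=Ax_i(t)$. Choose a vertex $v$ maximizing $\innerp{b}{\cdot}$ on $K$, and choose $j\in I_v$. Then
\[
\max_k\innerp{b}{x_k(t)}\le\innerp{b}{v}+\eta(t)\|b\|\le\innerp{b}{x_j(t)}+\delta\|b\|,
\]
so $C_i(t)$ meets $J$. Consequently, $\sum_{j\notin J}P_{ij}(t)$ is at most $1-\beta$ for every $i$, and by~\eqref{eq:rate} it vanishes for $i\in J$. The mass $W(t)=\sum_{j\notin J}\pi_j(t)$ thus satisfies
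\[
W(t)=\sum_i\pi_i(t+1)\sum_{j\notin J}P_{ij}(t)\le(1-\beta)\,W(t+1).
\]
Iterating gives $W(t)\le(1-\beta)^s$ for every $s\in\mathbb{N}$, so $W(t)=0$.
\end{proof}

\section{Future directions and examples}

\subsection{Future directions}
For constant $\delta$, our argument does not decide whether the tokens outside the vertex clusters converge, a question left open in~\cite{CCG}. In view of~\cite{ET}, we expect that a positive answer would have to use more about~\eqref{eq:neigh} than Lemma~\ref{lem:basic}. It would also be useful to bound the settling time in terms of the initial tokens.

\subsection{Examples}
The first example shows that the range $\eps<\delta$ in Theorem~\ref{thm:main} cannot be enlarged.

\begin{example}\longthmtitle{Optimality of the radius}
Let $d=1$, $A=1$, $\delta=6$ and $x(0)=(5,2,2,-2,-2,-5)$. With $q=(1+\alpha)^{-t}$, induction gives
\[
x(t)=(3+2q,\ 3-q,\ 3-q,\ -3+q,\ -3+q,\ -3-2q).
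\]
Indeed, the neighbors of a positive token are the tokens in $[-3+2q,\infty)$. These are the three positive tokens, whose mean is $3$, and the negative tokens behave symmetrically. Thus $K=[-3,3]$. The fourth token stays at distance $6-q<\delta$ from the vertex $3$, but converges to $-3$. The conclusion of Theorem~\ref{thm:main} therefore fails for every $\eps\ge\delta$.
\end{example}

By~\eqref{eq:rate}, finite-time convergence is impossible whenever some vertex cluster contains two distinct positions at its settling time. It is stated in~\cite[Corollary~4.1]{CCG} that finite-time convergence is impossible from every initial configuration that is not an equilibrium. The second example shows that this stronger statement can fail.

\begin{example}\longthmtitle{An equilibrium reached in one step}
Let $d=3$, $A=\Id$, $\alpha=1$ and $\delta=4$. Place four tokens at
\[
(21,0,10),\qquad(-19,0,10),\qquad(4,20,7),\qquad(4,-20,7),
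\]
and a fifth at $p=(0,0,11)$. Let $p'=(1,0,10)$. Each of the first four tokens has squared norm between $461$ and $541$, so its tolerance $\delta\|x_i\|$ is less than $94$. Its inner products with the other three, with $p$ and with $p'$ are at most $154$. Hence it is its own only neighbor and does not move, whether the fifth token is at $p$ or at $p'$.

When the fifth token is at $p$, its inner products with the five tokens are $110$, $110$, $77$, $77$, $121$, and its tolerance is $44$. All five tokens are its neighbors, their mean is $(2,0,9)$, and it moves to $p'$. At $p'$, the inner products are $121$, $81$, $74$, $74$, $101$, and the tolerance is $4\sqrt{101}\in(40,41)$. Its neighbors are now itself and the first two tokens, whose mean is $p'$. Thus $x(0)\ne x(1)$, and $x(t)=x(1)$ for all $t\ge1$.
\end{example}

\end{document}
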